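# A SHORT CONVERGENCE PROOF FOR NONSTATIONARY RELAXED MULTISPLITTING METHODS FOR LINEAR COMPLEMENTARITY PROBLEMS WITH H-MATRICES

Claude

*Autonomous unpublished manuscript*

## *ABSTRACT*

*We prove the synchronous and asynchronous convergence theorems of Liu and Li by one short argument, valid for every matrix norm. Its only tools are the contraction principle and the geometric series. A supplementary theorem and an example show when the condition on the number of inner iterations is needed.*

## 1. INTRODUCTION

Given $A\in R^{n\times n}$ and $f\in R^n$, the linear complementarity problem LCP$(A,f)$ asks for a vector $x$ with

$$x\ge 0,\qquad Ax-f\ge 0,\qquad x^T(Ax-f)=0. \tag{1.1}$$

Multisplitting goes back to O'Leary and White [12]. Mas, Migallón, Penadés and Szyld [11] studied relaxed nonstationary versions for linear systems, in which each processor takes a varying number of inner steps. Bai [2] and Li and Zeng [8] analysed multisplitting methods for (1.1). Liu and Li [9, Theorems 2.1 and 3.1] gave convergence theorems for the relaxed nonstationary methods when $A$ is an $H$-matrix with positive diagonal.

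The proof in [9] uses five auxiliary lemmas and a four-case sign analysis to bound the error componentwise. For the asynchronous method it adds a separate argument in a product space. The hypothesis, however, bounds an unspecified matrix norm, and [9] applies this bound as if it were componentwise. That step is not valid in general (see Section 4).

Our aim is a simpler proof, complete for every norm. It has two steps.

* One Lipschitz inequality gives the solvability of (1.1), the solvability of the inner problems, and the componentwise estimate.
* We take the norm of a vector that dominates the error, instead of the norm of the error itself. Every update reduces this quantity by a fixed factor, whichever iterates it reads. Both theorems follow.

The ingredients are classical. The fixed-point form of (1.1) is that of Mangasarian [10] and Ahn [1]. The componentwise estimate is known from [5, Section 5.3] and [2], and [13, Lemma 5.2] derives it for projected SOR as we do. Measuring a vector by its majorants is a standard device in ordered normed spaces (cf. [3]). Treating delays through nested sets is an idea of Bertsekas [4].

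What we contribute is the economy of the combination. The shortest other route we know joins the solvability theorem for $P$-matrices, the comparison theorem for $M$-matrices, the estimate from [5], and a general theorem on asynchronous contractions [6,7]. As it stands, that route also needs a monotone norm. We invoke none of these results and need no monotonicity.

Section 2 treats the synchronous method and Section 3 the asynchronous one. The whole proof consists of Lemmas 2.1 and 2.2 and the few lines after Theorems 2.1 and 3.1. Theorem 2.2 and the example in Section 4 are supplements.

## 2. SYNCHRONOUS RELAXED NONSTATIONARY MULTISPLITTING METHOD

We first fix the notation. Inequalities, absolute values and the positive part $x_+=\max(x,0)$ are taken entrywise, and $\mathbf 1=(1,\dots,1)^T$. An *$M$-matrix* is a nonsingular matrix with nonpositive off-diagonal entries and nonnegative inverse. The *comparison matrix* $\langle A\rangle$ has diagonal entries $|a_{pp}|$ and off-diagonal entries $-|a_{pj}|$. We call $A$ an *$H_+$-matrix* if its diagonal is positive and $\langle A\rangle$ is an $M$-matrix. We write $A=D-B$, where $D$ is the diagonal part of $A$.

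Let $\|\cdot\|$ be any submultiplicative matrix norm. The same symbol denotes a vector norm with $\|Xz\|\le\|X\|\,\|z\|$; for instance, $\|z\|:=\|z\mathbf 1^T\|$.

Throughout, $A$ is an $H_+$-matrix and, as in [9],

$$A=M_i-N_i,\qquad \langle A\rangle\le\langle M_i\rangle-|N_i|,\qquad i=1,\dots,m. \tag{2.1}$$

**Definition 2.1.** *Weights* are nonnegative diagonal matrices $E_1,\dots,E_m$ with $\sum_iE_i=I$.

**Algorithm 1.** (Synchronous method [9]) Choose $x^0\in R^n$ and weights $E_i$. For $k=0,1,\dots$:

1) Processor $i$ sets $y^{0,i}=x^k$. For $j=1,\dots,s(k,i)$ it computes the solution $y^{j,i}$ of LCP$(M_i,\,f+N_iy^{j-1,i})$.

2) Set $x^{k+1}=\omega\sum_{i=1}^mE_i\,y^{s(k,i),i}+(1-\omega)x^k$.

**Lemma 2.1.** Let $A=M-N$ with $\langle A\rangle\le\langle M\rangle-|N|$. Then $\langle M\rangle^{-1}$ exists and is nonnegative, LCP$(M,f+Nx)$ has a unique solution $G(x)$ for every $x\in R^n$, and

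$$|G(x)-G(x')|\le\langle M\rangle^{-1}|N|\,|x-x'|.$$

**Proof:** Write $M=\Delta-C$, where $\Delta$ is the diagonal part. Since $|m_{pp}|>|n_{pp}|$ and $m_{pp}-n_{pp}=a_{pp}>0$, each $m_{pp}$ is positive. The vector $u=\langle A\rangle^{-1}\mathbf 1$ is positive, and $(\Delta-|C|)u\ge\langle A\rangle u>0$. Thus $P=\Delta^{-1}|C|$ satisfies $Pu<u$, so it is a contraction for the norm $\max_p|y_p|/u_p$. Hence $(I-P)^{-1}=\sum_{j\ge0}P^j\ge0$, and $\langle M\rangle^{-1}=(I-P)^{-1}\Delta^{-1}\ge0$.

A vector $y$ solves the LCP exactly when $\min(\Delta y,\,My-Nx-f)=0$, that is, when

$$y=\Phi(y,x):=\Delta^{-1}(Cy+Nx+f)_+ . \tag{2.2}$$

Because $|a_+-b_+|\le|a-b|$,

$$|\Phi(y,x)-\Phi(y',x')|\le P|y-y'|+\Delta^{-1}|N|\,|x-x'|. \tag{2.3}$$

Taking $x=x'$ shows that $\Phi(\cdot,x)$ is a contraction, so it has a unique fixed point $G(x)$. Taking $y=G(x)$ and $y'=G(x')$ gives $(I-P)|y-y'|\le\Delta^{-1}|N|\,|x-x'|$. Multiply by $(I-P)^{-1}\ge0$. ∎

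The case $M=A$, $N=0$ shows that (1.1) has a unique solution $x^*$. In that case $P=|D^{-1}B|$, so $Pu<u$ also gives

$$\rho(D^{-1}B)<1,\qquad \rho(D^{-1}|B|)<1. \tag{2.4}$$

Let $G_i$ be the solution map of the $i$th splitting, $G_i^q$ its $q$-fold iterate, and $T_i=\langle M_i\rangle^{-1}|N_i|\ge0$. Since $M_ix^*-N_ix^*=Ax^*$, we have $G_i(x^*)=x^*$. For $r\ge0$ define

$$K(r)=\{x\in R^n:\ |x-x^*|\le z\ \text{ for some } z \text{ with } \|z\|\le r\}.$$

These sets increase with $r$ and cover $R^n$. Their diameters tend to $0$ with $r$, because $\|x-x^*\|_\infty\le\|z\|_\infty\le\text{const}\cdot r$.

**Lemma 2.2.** Let $0\le\theta<1$ and $0<\omega<2/(1+\theta)$, so that $c:=\omega\theta+|1-\omega|<1$. Suppose that weights $E_i$ and integers $q_i\ge0$ satisfy $\sum_i\|E_i\|\,\|T_i^{q_i}\|\le\theta$. If $v_0,v_1,\dots,v_m\in K(r)$, then

$$v:=\omega\sum_{i=1}^mE_i\,G_i^{q_i}(v_i)+(1-\omega)v_0\in K(cr).$$

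**Proof:** Choose $z_i\ge|v_i-x^*|$ with $\|z_i\|\le r$. By Lemma 2.1 and the nonnegativity of $E_i$ and $T_i$,

$$|v-x^*|\le\omega\sum_{i=1}^mE_iT_i^{q_i}z_i+|1-\omega|\,z_0 .$$

The right side has norm at most $cr$. ∎

**Theorem 2.1.** Let $A$ be an $H_+$-matrix with splittings (2.1), and let $0\le\theta<1$ and $0<\omega<2/(1+\theta)$. If

$$\sum_{i=1}^m\|E_i\|\,\|T_i^{s(k,i)}\|\le\theta\qquad(k\ge1), \tag{2.5}$$

then Algorithm 1 converges to $x^*$ from every $x^0$.

**Proof:** Choose $r$ with $x^1\in K(r)$. By Lemma 2.2 and induction, $x^{k+1}\in K(c^kr)$. ∎

Theorem 2.1 of [9] takes $\theta=\rho(D^{-1}B)$ and assumes $\|T_i^{s(k,i)}\|\le\theta/\sum_j\|E_j\|$ for every $i$. This implies (2.5). By (2.4), that theorem is therefore a special case of ours, whether $B$ is taken with its signs or replaced by $|B|$.

**Corollary 2.1.** Theorem 2.1 applies when $A$ is an $M$-matrix and each $A=M_i-N_i$ is an $M$-splitting, meaning that $M_i$ is an $M$-matrix and $N_i\ge0$.

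**Proof:** $M$-matrices have positive diagonals, so $\langle A\rangle=A=\langle M_i\rangle-|N_i|$. ∎

We close the section with a supplement that is not used in Section 3. For $\theta=\rho(D^{-1}|B|)$, condition (2.5) can be dropped altogether. See [11] for results of this type for linear systems.

**Theorem 2.2.** Let $A$ be an $H_+$-matrix with splittings (2.1), and let $\gamma=\rho(D^{-1}|B|)$ and $0<\omega<2/(1+\gamma)$. Then Algorithm 1 converges to $x^*$ for all choices of $s(k,i)\ge1$.

**Proof:** Choose $g\in(\gamma,1)$ with $\omega(1+g)<2$. The vector $w=(gI-D^{-1}|B|)^{-1}\mathbf 1$ is positive, and $|B|w\le gDw$. In particular $\langle A\rangle w\ge0$, so (2.1) gives $T_iw\le w$.

For each splitting, (2.1) also gives $n_{pp}\ge0$ and $|m_{pj}|+|n_{pj}|\le|a_{pj}|$ for $j\ne p$. The ratios $a_{pp}/m_{pp}$ thus lie in $(0,1]$. Let $\alpha_0$ be the least of them, over all rows and splittings.

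Let $e=x^k-x^*$, and suppose $|e|\le rw$. By Lemma 2.1, all inner errors $y^{j,i}-x^*$ are bounded in modulus by $rw$. Fix a row $p$, and for $0\le a\le1$ put

$$L(a)=\{(1-\sigma)e_p+b:\ a\le\sigma\le1,\ |b|\le\sigma grw_p\}.$$

This is an interval, being an affine image of a convex set. It contains $0$, and $e_p\in L(0)$.

Let $d'$ and $d$ be consecutive inner errors of one processor, and suppose $d'_p\in L(0)$ with parameter $\sigma'$. Put $\alpha=a_{pp}/m_{pp}$. Subtracting from (2.2) the same equation for $x^*$ shows that $d_p$ lies between $0$ and

$$(Cd+Nd')_p/m_{pp}=(1-\alpha)d'_p+\beta,\qquad |\beta|\le r(|B|w)_p/m_{pp}\le\alpha grw_p .$$

This number belongs to $L(\alpha_0)$, with parameter $\sigma=\alpha+(1-\alpha)\sigma'$. Hence $d_p\in L(\alpha_0)\subset L(0)$.

By induction, the $p$th entry of each processor's final error lies in $L(\alpha_0)$, and so does their weighted average. Therefore, for some $\sigma\in[\alpha_0,1]$ and $|b|\le\sigma grw_p$,

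$$|x^{k+1}_p-x^*_p|=|(1-\omega\sigma)e_p+\omega b|\le(|1-\omega\sigma|+\omega\sigma g)\,rw_p .$$

The factor in parentheses is continuous in $\sigma$ and less than $1$ on $[\alpha_0,1]$. Its maximum $\kappa<1$ is independent of $k$ and $p$, and $|x^{k+1}-x^*|\le\kappa rw$. ∎

## 3. ASYNCHRONOUS RELAXED NONSTATIONARY MULTISPLITTING METHOD

Liu and Li [9] use the standard model of asynchronous computation, surveyed in [7]. At time $k$ the processors in a set $J(k)\subseteq\{1,\dots,m\}$ are updated, using the vector that processor $i$ held at time $s_i(k)$. For each $i$ it is assumed that

(1) $0\le s_i(k)\le k$;

(2) $s_i(k)\to\infty$ as $k\to\infty$;

(3) $i\in J(k)$ for infinitely many $k$.

**Algorithm 2.** (Asynchronous method [9]) Choose $x^{0,1},\dots,x^{0,m}\in R^n$. For $k=0,1,\dots$ set

$$x^{k+1,l}=\begin{cases}x^{k,l},& l\notin J(k),\\[2pt] \omega\sum_{i=1}^mE^{(k)}_{i,l}\,G_i^{q(i,k)}\big(x^{s_i(k),i}\big)+(1-\omega)x^{k,l},& l\in J(k).\end{cases}$$

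Here $q(i,k)$ is the number of inner steps, and $E^{(k)}_{1,l},\dots,E^{(k)}_{m,l}$ are weights.

**Theorem 3.1.** Let $A$ be an $H_+$-matrix with splittings (2.1), and let $0\le\theta<1$ and $0<\omega<2/(1+\theta)$. If

$$\sum_{i=1}^m\|E^{(k)}_{i,l}\|\,\|T_i^{q(i,k)}\|\le\theta\qquad(k\ge1,\ l\in J(k)), \tag{3.1}$$

then the iterates of Algorithm 2 satisfy $x^{k,l}\to x^*$ for every $l$.

**Proof:** Choose $r_0$ so that $K(r_0)$ contains the iterates with $k\le1$. By (1), Lemma 2.2 and induction, it contains all the iterates.

Suppose that the iterates eventually lie in $K(r)$. By (2), from some time on every update reads only vectors in $K(r)$, and so by Lemma 2.2 it writes a vector in $K(cr)$. By (3), every processor is updated after that time. Thus the iterates eventually lie in $K(cr)$.

It follows that, for each $t$, they eventually lie in $K(c^tr_0)$. ∎

**Corollary 3.1.** Theorem 3.1 applies to $M$-splittings of an $M$-matrix.

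The proof is that of Corollary 2.1.

**Remark 3.1.** Theorem 3.1 of [9] assumes $\theta\le\rho(D^{-1}B)$ and $\|T_i^{q(i,k)}\|\le\theta/\sum_j\|E_j\|$, with the indices $k,l$ of the weights suppressed. These assumptions give $0\le\theta<1$ and (3.1), so that theorem is contained in ours.

For a general norm, the $E_j$ in this bound must be the weights actually used in the update (see Section 4). For a maximum norm, weighted or not, the distinction does not matter. In that case $\|\sum_iE_iz_i\|\le\max_i\|z_i\|$, so the proof of Lemma 2.2 needs only $\|T_i^{q_i}\|\le\theta$. The bound of [9] implies this for any weights, since $\sum_j\|E_j\|\ge1$.

## 4. A NUMERICAL EXAMPLE

The following example can be checked by hand. Take $m=2$ and

$$A=\begin{pmatrix}3&-1\\-1&3\end{pmatrix},\quad f=\begin{pmatrix}2\\2\end{pmatrix},\quad M_1=\begin{pmatrix}4&0\\-1&3\end{pmatrix},\quad M_2=\begin{pmatrix}3&-1\\0&4\end{pmatrix}.$$

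Both splittings are $M$-splittings. We have $x^*=\mathbf 1$, $\gamma=1/3$, and

$$T_1=\frac1{12}\begin{pmatrix}3&3\\1&1\end{pmatrix},\qquad T_2=\frac1{12}\begin{pmatrix}1&1\\3&3\end{pmatrix}.$$

Thus $\|T_i\|_1=1/3$, although $T_1\mathbf 1=(1/2,1/6)^T\not\le\frac13\mathbf 1$. So a norm bound need not hold componentwise, even on the vector $\langle A\rangle^{-1}\mathbf 1=\frac12\mathbf 1$.

Run Algorithm 2 with $J(k)=\{1,2\}$, $s_i(k)=\max(k-1,0)$, $q(i,k)=1$, and

$$E^{(k)}_{1,l}=\mathrm{diag}(0.7,\,0.3),\qquad E^{(k)}_{2,l}=\mathrm{diag}(0.3,\,0.7),\qquad \omega=\frac{10}7<\frac{2}{1+\gamma}.$$

For $|\varepsilon|\le1$ we have $G_i(x^*+\varepsilon\mathbf 1)=x^*+\varepsilon T_i\mathbf 1$, because this vector is positive and has zero residual in the inner problem. Starting from $x^{0,l}=2\cdot\mathbf 1$, we obtain $x^{k,l}=x^*+\varepsilon_k\mathbf 1$ with $|\varepsilon_k|\le1$, where

$$\varepsilon_0=1,\qquad\varepsilon_1=\tfrac17,\qquad\varepsilon_{k+1}=\tfrac47\varepsilon_{k-1}-\tfrac37\varepsilon_k .$$

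Hence $\varepsilon_k=\frac3{11}(-1)^k+\frac8{11}\left(\frac47\right)^k$, and the iterates do not converge.

So Theorem 2.2 does not extend to Algorithm 2. Moreover, with $\theta=\gamma$, the bound $\|T_i\|_1\le\theta/\sum_j\|E_j\|_1$ does hold for the unrelated weights $E_1=E_2=I/2$. This justifies the reading adopted in Remark 3.1.

## 5. CONCLUSION AND REMARKS

Both convergence theorems of Liu and Li [9], with their corollaries, follow from inequality (2.3) and the fact that an update maps $K(r)$ into $K(cr)$. The argument allows any matrix norm and any $\theta\in[0,1)$. In the range $0<\omega<2/(1+\rho(D^{-1}|B|))$, the synchronous method needs no condition on the number of inner steps, whereas the asynchronous method can fail without one.
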